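# The Limits of Super Cliques Transfer: Bounds for Reusing Components Between Root Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

The Clique-Picking algorithm counts Markov equivalent DAGs using one family of undirected connected components for each of the $m$ maximal cliques of a chordal graph. Liu et al. (2025) generate these families in $O(m^2)$ operations by transferring them between root cliques. We determine how much such reuse can save, in terms of the maximum clique size $k$. Copying is free, and only operations that change a family are counted. If an operation inserts or deletes one component, the worst-case optimum is $\Theta(m2^k/k)$ for $2\le k\le\log_2m$, and $\Theta(m^2)$ for $k\ge(1+\eta)\log_2m$ with any fixed $\eta>0$. If an operation may also merge two disjoint families, the optimum at $k=c\log_2m$ is $m^{2-\Theta(1/c)}$ for constant $c\ge1$, and $m^{2-o(1)}$ when $c\to\infty$. The lower bounds use no complexity conjecture and hold on sparse split graphs. The lower bound for merging extends to addition and multiplication circuits that evaluate the Clique-Picking recurrence as a formal polynomial.

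## 1. Introduction

A directed acyclic graph (DAG) describes causal relations among a set of variables. Conditional independences identify such a graph only up to its Markov equivalence class (MEC; Verma & Pearl, 1990). The size of the class measures the remaining uncertainty, and computing it reduces to a counting problem on undirected connected chordal graphs (UCCGs; Andersson et al., 1997).

He et al. (2015) approached this problem by recursing on the source vertex. Memoization and clique trees led to faster methods (Talvitie & Koivisto, 2019; Ghassami et al., 2019). The Clique-Picking algorithm of Wienöbst et al. (2023) was the first to run in polynomial time. It takes each maximal clique $K$ as a root and recurses on the family $\mathcal C_G(K)$ of components that stay undirected.

Liu et al. (2025) observed that these families overlap heavily. They describe the components by super cliques and derive each family from that of a neighboring root, at a total cost of $O(m^2)$ for $m$ cliques.

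Writing out all the families takes quadratic time even for a path. That says little about reuse, because on a path consecutive families barely differ. One might hope to do much better by recording only the changes, choosing a better order of roots, or assembling families from shared pieces. We study all three possibilities, with $k$ denoting the maximum clique size. Our results are the following.

1. With insertions and deletions of single components, $O(m2^k/k)$ operations always suffice, and this is optimal for $k\le\log m$. For $k\ge(1+\eta)\log m$, the quadratic bound of Liu et al. is optimal in this model (Theorem 4.1).

2. Merging disjoint families breaks this barrier. At $k=c\log m$, with constant $c\ge1$, the optimal number of operations is $m^{2-\Theta(1/c)}$. For $k\ge\log^2m$ it is $\Omega(m^2/\log^2m)$ (Theorem 4.2).

3. The lower bound for merging also holds for every rearrangement of the formal Clique-Picking recurrence by additions and multiplications with nonnegative constants (Corollary 4.3).

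Our two models have counterparts for general set systems. Transfer corresponds to spanning trees with few crossings (Chazelle & Welzl, 1989). Merging without deletion corresponds to SUM circuits.

The usual lower bound for SUM circuits (Mehlhorn, 1979; Pippenger, 1980) also applies to overlapping unions. It cannot work here, since our hard set systems are cheap to build with overlapping unions. The closest published result that overcomes this obstacle is the $\Omega(n^{3/2}/\log^2n)$ bound of Find et al. (2016) for certain $n\times n$ tensor products. We need a nearly quadratic bound with the correct dependence on $k$. We obtain it by adapting the entropy argument of Razborov (1992) and the comparison of intersection sizes used by Rothvoss (2017). Choudhury et al. (2026) prove nearly quadratic monotone bounds for orthogonal vectors in a different model, where the vectors are the input of a Boolean circuit. Our upper bound for merging uses a protocol of Hunter et al. (2026).

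Section 2 fixes notation, and Section 3 defines the models. Section 4 states the bounds. Sections 5 and 6 develop the main tools, and the longer proofs are in the Appendix.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$.

### 2.1. Markov equivalent DAGs

Let $G=(V,E)$ be a UCCG. Its MEC consists of the acyclic orientations in which the parents of every vertex form a clique. Their number is $\mathrm{Size}(G)$. Each edge occurs in both directions within this class (Andersson et al., 1997).

For a maximal clique $K$, let $G^K$ be the union of the members of the class that have a topological ordering beginning with $K$. The undirected connected components of $G^K[V\setminus K]$ form the family $\mathcal C_G(K)$.

### 2.2. Clique Trees and Super Cliques

A *clique tree* $T$ is a tree on the maximal cliques with the *induced-subtree property*: the cliques containing any given vertex form a subtree.

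The maximal cliques have an ordering $K_1,\dots,K_m$ with the *running intersection property* (RIP). This means that for $p>1$, the set $S_p=K_p\cap(K_1\cup\dots\cup K_{p-1})$ lies in some earlier clique. Attaching each $K_p$ to any such clique gives a clique tree (Blair & Peyton, 1993).

Once $T$ is rooted, the *top clique* of a vertex is the highest clique containing it. The *residual* of a clique is the nonempty set of vertices for which it is the top clique.

An *arc* $e$ is an edge of $T$ directed from its start to its end. Its *separator* $S_e$ is the intersection of these two cliques, and is a nonempty proper subset of both.

**Definition 2.1.** (Super clique, header) The *super clique* $\mathrm{SK}_e$ consists of the cliques reachable from the end of $e$ along edges $f$ with $S_f\supsetneq S_e$. Its *super residual* $\mathrm{SR}_e$ is the union of these cliques minus $S_e$. An arc $e$ is a *header for $K$* if it points away from $K$ and no edge $f$ between $K$ and $e$ satisfies $S_f\subsetneq S_e$. The set of headers for $K$ is $H(K)$.

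The next lemma is essentially Theorem 5.3 of Liu et al. (2025). We need it for arbitrary clique trees and roots, so Appendix A gives a proof.

**Lemma 2.2.** *For every maximal clique $K$, the map $e\mapsto G[\mathrm{SR}_e]$ is injective on the arcs pointing away from $K$, and it maps $H(K)$ onto $\mathcal C_G(K)$.*

## 3. The Super Cliques Transfer Algorithm

Clique-Picking evaluates the recurrence

$$\mathrm{Size}(G)=\sum_{p=1}^m\phi_p\prod_{J\in\mathcal C_G(K_p)}\mathrm{Size}(J),\tag{1}$$

where the coefficients $\phi_p$ prevent double counting. To move the root along a tree edge, Liu et al. split one super clique, combine some others, and copy the rest. At the level of components, this is a sequence of deletions and insertions. The following definition allows any schedule of such steps, as well as a stronger operation.

**Definition 3.1.** (Merging program, transfer program) A *merging program* of length $L$ is a sequence of families $\mathcal F_0=\emptyset,\mathcal F_1,\dots,\mathcal F_L$. Each new family is obtained from arbitrary earlier ones by one of three operations:

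i. *insert*: form $\mathcal F\cup\{J\}$;

ii. *delete*: form $\mathcal F\setminus\{J\}$;

iii. *merge*: form $\mathcal F\cup\mathcal F'$, where $\mathcal F\cap\mathcal F'=\emptyset$.

A *transfer program* uses no merges.

Let $\mathrm{Tr}(G)$ and $\mathrm{Mg}(G)$ be the minimum lengths of a transfer program and a merging program in which every $\mathcal C_G(K)$ appears. Let $\mathrm{Tr}(m,k)$ and $\mathrm{Mg}(m,k)$ be their maxima over UCCGs with at most $m$ maximal cliques, each of size at most $k$.

Intermediate families need not belong to any root. In terms of (1), a merge multiplies two partial products that have already been computed, and a deletion cancels one factor. The algorithm of Liu et al. gives a transfer program of length $O(m^2)$.

Intersecting every family with a fixed set of components, and dropping the steps that become copies, yields a program that is no longer. We call this *restricting* the program.

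## 4. Bounds for Transfer and Merging

The results of this section are proved in Appendix B.

**Theorem 4.1.** *For all $m,k\ge2$, we have $\mathrm{Tr}(m,k)=O(m2^k/k)$. Moreover:*

i. *if $k\le\log m$, then $\mathrm{Tr}(m,k)=\Theta(m2^k/k)$;*

ii. *for fixed $\eta>0$, if $k\ge(1+\eta)\log m$, then $\mathrm{Tr}(m,k)=\Theta(m^2)$.*

Between the two ranges, monotonicity in $k$ places $\mathrm{Tr}(m,k)$ between $\Omega(m^2/\log m)$ and $O(m^2)$.

**Theorem 4.2.** *There are absolute constants $\Gamma>\gamma>0$ such that, for all sufficiently large $m$ and every integer $k=c\log m$ with $c\ge1$,*

$$\Omega\!\left(\frac{m^{2-\Gamma/c}}{\log^2m}\right)\le\mathrm{Mg}(m,k)\le O\!\left(m^{2-\gamma/c}\right).$$

*The implied constants are absolute, and $c$ may depend on $m$.*

Thus merging saves a polynomial factor in the worst case exactly when $k=O(\log m)$. At $k=\lceil2\log m\rceil$, for example, merging achieves such a saving and transfer does not. All our hard instances are split graphs with $O(m\log^2m)$ edges.

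Factoring (1) might avoid forming the individual products. To cover this possibility, treat the coefficients and component sizes as indeterminates, and put

$$P_G=\sum_p\phi_p\prod_{J\in\mathcal C_G(K_p)}z_J.$$

**Corollary 4.3.** *For $m$ and $k$ as in Theorem 4.2, some UCCG $G$ with at most $m$ maximal cliques, each of size at most $k$, has the following property. Every circuit computing $P_G$ with binary additions, binary multiplications and nonnegative constants has $\Omega(m^{2-\Gamma/c}/\log^2m)$ gates.*

The lower bounds concern the stated models. They do not bound the time of arbitrary algorithms for $\mathrm{Size}(G)$, which may subtract, divide or exploit equal component sizes. The upper bounds count the operations in a program and exclude the time needed to find it.

## 5. Super Cliques and Set Intersection

We first show that the families $\mathcal C_G(K)$ can express any pattern of set intersections.

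Take a list of nonempty *rows* $x_i\subseteq[d]$ and a list of nonempty *columns* $y_j\subseteq[d]$, with repetitions allowed. Define $G(x,y)$ as follows. Start with the clique $Q=[d]\cup\{o\}$. For each row, add a vertex $u_i$ with neighborhood $x_i$. For each column, add a vertex $v_j$ with neighborhood $Q\setminus y_j$.

This is a connected split graph, hence a UCCG. Its maximal cliques are $Q$, the sets $x_i\cup\{u_i\}$, and the sets $(Q\setminus y_j)\cup\{v_j\}$. They have size at most $d+1$, and the star with center $Q$ is a clique tree.

**Proposition 5.1.** *In $G=G(x,y)$, the one-vertex graph $G[v_j]$ belongs to $\mathcal C_G(x_i\cup\{u_i\})$ if and only if $x_i\cap y_j\ne\emptyset$.*

*Proof.* The arc from $Q$ to the clique of $v_j$ points away from the root and has super residual $\{v_j\}$. It is a header unless $x_i\subsetneq Q\setminus y_j$. Since $o\notin x_i\cup y_j$, this proper inclusion is equivalent to $x_i\cap y_j=\emptyset$. Apply Lemma 2.2. ∎

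For example, take the rows $\{1\},\{2\},\{1,2\}$ and the columns $\{1\},\{2\}$. The root $\{1,u_1\}$ gives the components $G[v_1]$, $G[u_2]$ and $G[2,o,u_3,v_2]$. The vertex $v_2$ is absorbed into a larger super residual because its column misses the row $\{1\}$.

Restricting a program for $G(x,y)$ to the components $G[v_j]$ therefore gives a program for the sets

$$F_i=\{j:x_i\cap y_j\ne\emptyset\}.\tag{2}$$

The construction also shows that the order of roots matters. With $n$ copies of the row $\{1\}$ and $n$ copies of the column $\{2\}$, transferring along the star makes at least $n^2$ changes. Theorem 4.1 gives a schedule with $O(n)$ changes, since $k=3$.

Conversely, in every UCCG the influence of a root across a clique is an intersection pattern on a small universe.

**Proposition 5.2.** *Suppose all cliques have size at most $k$. Let $T_1,T_2$ be subtrees of $T$ that share exactly one clique $Q$, and let $H_2$ be the set of arcs of $T_2$ in $H(Q)$. There are subsets $x_K$ (for $K\in T_1$) and $y_e$ (for $e\in H_2$) of a universe of size $2k$ such that the arcs of $T_2$ in $H(K)$ are*

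$$\{e\in H_2:x_K\cap y_e\ne\emptyset\}.$$

*Proof.* An arc $e$ of $T_2$ is in $H(K)$ exactly when $e\in H_2$ and no edge $f$ between $K$ and $Q$ has $S_f\subsetneq S_e$. By the induced-subtree property, such an obstructing edge has $S_f\subseteq Q$.

Use the disjoint union $Q\sqcup[k]$ as the universe, padded to size $2k$, and put $y_e=(Q\setminus S_e)\sqcup\{|S_e|\}$. If no separator between $K$ and $Q$ lies in $Q$, put $x_K=\emptyset\sqcup[k]$. This set meets every $y_e$, as required.

Otherwise, let $A$ be the first such separator, starting from $K$. It lies in every later separator on the path to $Q$. Hence an obstruction exists exactly when $A\subsetneq S_e$. Put $x_K=A\sqcup[|A|]$. This set meets $y_e$ exactly when $A\not\subseteq S_e$ or $|S_e|\le|A|$, which is the negation of $A\subsetneq S_e$. ∎

## 6. The Cost of the Merge Operation

The lower bound of Theorem 4.2 applies (2) to random rows and columns. It rests on three lemmas.

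### 6.1. Blocks in a Merging Program

A short program must build its families from few distinct pieces.

**Lemma 6.1.** *For every merging program of length $L$ and integer $s\ge1$, there are at most $L$ sets of size $s$, called blocks, such that every family in the program is a disjoint union of blocks and fewer than $s$ loose elements.*

*Proof.* Maintain such a decomposition along the program. An insertion adds at most one loose element. A merge combines two decompositions. A deletion of a present element removes a loose element or dissolves one block into $s-1$ loose elements. In each case there are fewer than $2s$ loose elements afterwards, so creating at most one new block restores the invariant. ∎

### 6.2. Intersection Sizes in Large Rectangles

Let $\mathcal U$ be the set of $q$-element subsets of $[d]$. Given $X,Y\subseteq\mathcal U$, let $\mu_t$ be the fraction of the pairs $(x,y)\in\mathcal U^2$ with $|x\cap y|=t$ that lie in the *rectangle* $X\times Y$.

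**Lemma 6.2.** *Let $\delta=10^{-5}$. If $q$ is sufficiently large and $d$ is even with $4q\le d\le q^2$, then every rectangle satisfies*

$$\mu_1\le\mu_0+\tfrac23\mu_2+5e^{-\delta q}.$$

To see the purpose of this inequality, consider a block together with the rows that use it. They form a rectangle of intersecting pairs, so $\mu_0=0$, and different blocks give disjoint rectangles. Large disjoint rectangles of this kind can cover each pair with two common elements only once. They must therefore miss about a third of the pairs with one common element.

### 6.3. Random Rows and Columns

The last lemma carries a bound on large rectangles over to small rectangles in a random sample. For a function $w$ on pairs, $w(X,Y)$ denotes its average over $X\times Y$. We use the same notation for tuples and single elements.

**Lemma 6.3.** *Let $\mathcal U$ be finite, $w:\mathcal U^2\to[-1,1]$, $n$ sufficiently large, and $n^{-1/10}\le\varepsilon\le1$. Suppose $w(X,Y)\le\varepsilon$ whenever $X$ and $Y$ both have density at least $n^{-3}$ in $\mathcal U$. Put*

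$$a=\lceil6\varepsilon^{-2}\ln n\rceil,\qquad s=\lceil2a/\varepsilon\rceil.$$

*Draw $x_1,\dots,x_n,y_1,\dots,y_n$ independently and uniformly from $\mathcal U$. With probability at least $1-1/n$, for every $s$-element set $B\subseteq[n]$, fewer than $s$ indices $i$ satisfy $w(x_i,(y_j)_{j\in B})>4\varepsilon$.*

Lemmas 6.2 and 6.3 are proved in Appendix B.

## 7. Conclusion

Clique size determines the worst-case value of reusing components between roots. Transfer stops giving polynomial savings at $k=\log m$. Merging extends the savings to every constant multiple of $\log m$, and no further.

The constants in Theorem 4.2 are far apart, and its lower bound is asymptotic. We leave open the exact exponent for a given $c$, and whether removing a whole subfamily in one operation permits larger savings.

## A. Headers and Undirected Connected Components

*Proof of Lemma 2.2.* Root $T$ at $K$. If $e$ points away from $K$, then $\mathrm{SK}_e$ is a subtree whose highest clique is the end of $e$, and $\mathrm{SR}_e$ is the union of its residuals. Residuals are nonempty and disjoint, so $\mathrm{SR}_e$ determines $e$.

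**The super cliques of the headers partition the non-root cliques.** Let $g$ be the arc entering a non-root clique $K'$. On the path from $K$ to $K'$, the separators contained in $S_g$ form a nondecreasing chain, by the induced-subtree property. Let $e$ be the last arc whose separator is the smallest member of this chain. Then $e$ is a header. All later separators on the path properly contain $S_e$, so $K'\in\mathrm{SK}_e$.

If $K'\in\mathrm{SK}_e\cap\mathrm{SK}_{e'}$ with $e$ above $e'$, then $S_e\subsetneq S_{e'}$, so $e'$ is not a header. This proves the claim. Consequently, the sets $\mathrm{SR}_e$ with $e\in H(K)$ partition $V\setminus K$.

Each $G[\mathrm{SR}_e]$ is connected, because neighboring cliques of $\mathrm{SK}_e$ meet outside $S_e$. Each of its vertices is adjacent to all of $S_e$. The top cliques of two adjacent vertices lie on one root path, and the lower one contains both vertices. Hence every edge lies inside $K$, lies inside one of the sets $\mathrm{SR}_e$, or joins $S_e$ to $\mathrm{SR}_e$, where $e$ is a header.

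**Edges inside $\mathrm{SR}_e$ are undirected in $G^K$.** Order $K$ arbitrarily. For each header $e$, orient $G[\mathrm{SR}_e]$ by any member of its MEC, and direct all edges from $S_e$ to $\mathrm{SR}_e$. Listing $K$ first and then the super residuals by the depth of their headers gives a topological ordering. All parent sets are cliques. Since the orientation of $G[\mathrm{SR}_e]$ was an arbitrary member of its MEC, each of its edges occurs in both directions.

**Edges between $S_e$ and $\mathrm{SR}_e$ are directed in $G^K$.** Fix a header $e$ and a DAG in the MEC with an ordering beginning with $K$. Let $W$ be the union of all residuals below $e$. Let $Z$ consist of $W$ and its descendants in the DAG. Then $Z\cap K=\emptyset$.

We claim that every neighbor $u\notin Z$ of a vertex $v\in Z$ lies in $S_e$, and we use induction on $v$ along the ordering. For $v\in W$, this follows from the induced-subtree property. Otherwise $v$ has a parent $v'\in Z$. The vertex $u$ is also a parent of $v$, so it is adjacent to $v'$, and the induction hypothesis applies.

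Suppose that $Z$ meets $S_e$. Take the first clique meeting $Z$ on the path from $K$ to the start of $e$, and let $f$ be the arc entering it. Every vertex of $S_f$ lies outside $Z$ and has a neighbor in $Z$. Thus $S_f\subseteq S_e\setminus Z\subsetneq S_e$, which is impossible for a header $e$. Hence no edge points from $W$ into $S_e$. ∎

## B. Technical Proofs for the Main Paper

### B.1. Transfer Programs

*Proof of Theorem 4.1.*

**Upper bounds.** Each $\mathcal C_G(K)$ has fewer than $m$ members, so $\mathrm{Tr}(m,k)\le m^2$.

For the other bound, we may assume that $G$ has at least two maximal cliques. Take a RIP sequence, root the tree at $K_1$, and attach each $K_p$ to the *first* clique $K_t$ containing $S_p$. Then

$$S_p\text{ meets the residual of its parent }K_t,\tag{3}$$

since otherwise $S_p$ would lie in an earlier clique.

For each clique $K_t$, choose a Hamiltonian cycle in the cube of its subsets, such as a Gray code. Apply a uniformly random automorphism of the cube, and cut the cycle to get a linear order. Sort the children of $K_t$ by the positions of their separators in this order. Finally, list all cliques in preorder.

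We visit the roots in this order. To pass from $K$ to $K'$, delete the components of $H(K)\setminus H(K')$ and then insert those of $H(K')\setminus H(K)$. By Lemma 2.2, this produces $\mathcal C_G(K')$. An arc $e$ causes at most two operations for each maximal interval of the set $Z_e=\{K:e\in H(K)\}$. There are fewer than $2m$ arcs. It therefore suffices to show that $Z_e$ consists of $O(2^k/k)$ intervals in expectation.

Remove all tree edges $f$ with $S_f\subsetneq S_e$, and let $U$ be the part containing $e$. Then $Z_e$ is the portion of $U$ on the starting side of $e$. That side is an interval or the complement of one, so it suffices to count the intervals of $U$.

The set $U$ is obtained from the full subtree under its highest clique by removing the subtrees of certain children. These are the children $K_p$ of cliques $K_t\in U$ with $S_p\subsetneq S_e$. A run of consecutive removed siblings removes a single interval.

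By (3), a clique $K_t$ with a removed child is the top clique of a vertex of $S_e$. All such cliques lie on the path from $K_1$ to $e$. Their intersections with $S_e$ strictly increase along this path. So they have distinct values $j=|K_t\cap S_e|$, each with $1\le j<h$, where $h=|K_t|\le k$.

The subcube of subsets of $K_t\cap S_e$ has $2^j(h-j)$ boundary edges. Each cube edge lies on the random cycle with probability $2/h$. The expected number of cyclic runs in the subcube is therefore $2^j(h-j)/h\le2^j(k-j)/k$. Cutting the cycle and excluding the set $S_e$ itself add at most two runs. Passing from subsets to the sorted children adds none. The expected number of removed intervals is thus at most

$$\sum_{j=1}^{k-1}\left(\frac{2^j(k-j)}{k}+2\right)\le\frac{2^{k+1}}k+2k=O(2^k/k).$$

**Lower bounds.** Let $\mathcal X$ be a family of subsets of $[d]$ that contains $\emptyset$, with $2\le|\mathcal X|\le m/2$ and pairwise Hamming distances at least $\Delta$. Use its nonempty members as rows. Use $r=\lfloor m/(2d)\rfloor$ copies of each singleton as columns. The graph $G(x,y)$ has at most $m$ maximal cliques. The sets (2), together with $\emptyset$, have pairwise distances at least $\Delta r$.

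In a restricted transfer program of length $L$, join each family to the one it was derived from. This gives a tree with $L$ edges. A closed walk around the tree has $2L$ steps, each changing at most one element. It visits all $|\mathcal X|$ of the sets above, so

$$2L\ge|\mathcal X|\,\Delta\,r.$$

For part (i), take $d=k-1$, all $2^{k-1}$ subsets, and $\Delta=1$.

For part (ii), take $d=\lfloor(1+\eta)\log m\rfloor-1$. For $0<\beta<1/2$, the Gilbert–Varshamov bound gives at least $2^{(1-h_2(\beta))d}$ sets, including $\emptyset$, at pairwise distance at least $\beta d$. Here $h_2$ is the binary entropy. For a small $\beta=\beta(\eta)$ and large $m$, we can keep $\lfloor m/2\rfloor$ of them. Then $L=\Omega(\beta m^2)$. ∎

### B.2. The Upper Bound for Merging

We use the following result.

**Theorem B.1.** (Hunter et al., 2026, Theorem 2) *There is an absolute constant $C_0$ with the following property. For every product distribution on pairs of subsets of $[d]$ and every $2^{-d/2}\le\varepsilon\le1/4$, some deterministic two-party protocol decides disjointness with error probability at most $\varepsilon$, using at most $C_0\sqrt{d\log(1/\varepsilon)}$ bits.*

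*Proof of the upper bound in Theorem 4.2.* Put $\gamma=\min\{1/4,\,1/(8C_0^2)\}$ and $\varepsilon=m^{-\gamma/c}$. If $\varepsilon>1/4$, the bound $m^2$ suffices. Otherwise Theorem B.1 applies with $d=2k$, and its protocol uses at most $C_0\sqrt{2\gamma}\log m\le\frac12\log m$ bits.

**Intersection patterns.** Consider the sets (2) for at most $n$ rows and at most $n$ columns in a universe of size $2k$. Apply the protocol to an independent uniform row and column. Its transcripts partition the row–column pairs into at most $\sqrt m$ rectangles, and at most $\varepsilon n^2$ pairs receive a wrong answer.

Build the column set of each rectangle by insertions. For each row, merge the column sets of its rectangles with answer "intersecting". These sets are disjoint. Correct each wrong answer by one insertion or deletion. The total length is at most

$$2n\sqrt m+\varepsilon n^2.\tag{4}$$

**Arbitrary clique trees.** For a subtree $T'$ with $n$ edges, we generate $H(K)\cap\mathrm{arcs}(T')$ for every $K\in T'$. If $n=1$, two insertions suffice. Otherwise, group the branches at a centroid to split $T'$ into subtrees $T_1,T_2$ that share one clique and have $n_1,n_2\in[n/3,2n/3]$ edges.

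Solve both subtrees recursively. For the roots in $T_1$, generate their headers in $T_2$ by Proposition 5.2 and (4). Do the same with the two subtrees exchanged. One more merge per root completes the task. The lengths satisfy

$$L(T')\le L(T_1)+L(T_2)+O(n\sqrt m+\varepsilon n^2).$$

The recursion has depth $O(\log m)$, with $n_1+n_2=n$ and $n_1^2+n_2^2\le\frac59n^2$. Hence $L(T)=O(m^{3/2}\log m+\varepsilon m^2)$. This is $O(\varepsilon m^2)$ because $\varepsilon\ge m^{-1/4}$.

Every family in this program consists of arcs pointing away from one common clique. By the injectivity in Lemma 2.2, replacing each arc $e$ by $G[\mathrm{SR}_e]$ preserves every operation. The resulting program generates all the families $\mathcal C_G(K)$. ∎

### B.3. The Lower Bound for Merging

*Proof of Lemma 6.2.* Choose a uniformly random ordered partition of $[d]$ into $\{i\},\{j\},A,A'$, where $|A|=|A'|=h=d/2-1$. For nonempty $W\subseteq\{i,j\}$, let $f_W$ be the fraction of the $q$-sets $x$ with $W\subseteq x\subseteq A\cup W$ that belong to $X$. Define $g_W$ in the same way from $A'$ and $Y$. Permutations of $[d]$ act transitively on the pairs of $q$-sets with a given intersection size. Therefore

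$$\mu_0=\mathbb E[f_ig_j]=\mathbb E[f_jg_i],\qquad\mu_1=\mathbb E[f_ig_i],\qquad\mu_2=\mathbb E[f_{ij}g_{ij}].$$

Put $\rho=(q-1)/(h+1)\le1/2$ and $\bar f=(1-\rho)f_i+\rho f_{ij}$. This is the fraction of the $q$-sets with $i\in x\subseteq A\cup\{i,j\}$ that belong to $X$. We have $f_i\le2\bar f$, and the same symmetry gives $\mathbb E[\bar fg_i]=\mu_1$.

**Requiring $j$ rarely lowers the density.** Condition on $i$ and $A'$. This fixes $\bar f$, $g_i$ and the set $I=A\cup\{j\}$, while $j$ is uniform in $I$. We claim that

$$\bar f\ge e^{-\delta q}\quad\Longrightarrow\quad\Pr_j[f_{ij}<0.9f_i]\le1/80.\tag{5}$$

Let $P$ be the uniform distribution on the sets $x\setminus\{i\}$ with $x\in X$ and $i\in x\subseteq I\cup\{i\}$. Its marginal at $j$ is $\rho_j=\rho f_{ij}/\bar f$. The distribution $\mathrm{Bin}(h+1,\rho)$ has mode $q-1$, so this value has probability at least $1/(h+2)$. Relative entropy with respect to a product measure is superadditive, which gives

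$$\sum_{j\in I}D(\rho_j\|\rho)\le D\big(P\,\|\,\mathrm{Ber}(\rho)^I\big)\le\ln(1/\bar f)+\ln(h+2)\le\delta q+2\ln q.$$

If $f_{ij}<0.9f_i$, then $\bar f\ge(f_i+f_{ij})/2\ge\frac{19}{18}f_{ij}$, so $\rho_j\le\frac{18}{19}\rho$. For $u\le\rho$ we have $D(u\|\rho)\ge(\rho-u)^2/(2\rho)$. Each such $j$ therefore contributes at least $\rho/722$ to the sum. The fraction of such $j$ is at most $722(\delta q+2\ln q)/(q-1)$, which is below $1/80$ for large $q$. This proves (5).

Using (5) and $f_i\le2\bar f$, and removing the conditioning, we get

$$\mathbb E\big[f_ig_i\mathbf 1\{f_{ij}<0.9f_i\}\big]\le\mu_1/40+2e^{-\delta q}.$$

The same holds with $f$ and $g$ exchanged.

**Comparing $i$ and $j$.** Define

$$\alpha_i=f_ig_i\,\mathbf 1\{f_{ij}\ge0.9f_i\text{ and }g_{ij}\ge0.9g_i\},$$

and define $\alpha_j$ by exchanging $i$ and $j$. Both have expectation at least $0.95\mu_1-4e^{-\delta q}$. For every partition,

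$$\max(\alpha_i,\alpha_j)\le1.25f_{ij}g_{ij},\qquad\min(\alpha_i,\alpha_j)\le\sqrt{f_ig_if_jg_j}\le\frac{f_ig_j+f_jg_i}2.$$

Adding these and taking expectations gives $1.9\mu_1-8e^{-\delta q}\le1.25\mu_2+\mu_0$. Dividing by $1.9$ proves the lemma. ∎

The next proof approximates a large set by a short sample, an idea also used for cut norms of random submatrices (Alon et al., 2003).

*Proof of Lemma 6.3.* Put $\theta=n^{-3}$, and call a set *large* if its density is at least $\theta$. Call a tuple $\mathbf y\in\mathcal U^{2a}$ *bad* if some large $X$ satisfies $w(X,y)>3\varepsilon$ for every entry $y$ of $\mathbf y$.

**Bad tuples are rare.** For $\mathbf x\in\mathcal U^a$, let $N(\mathbf x)=\{y:w(\mathbf x,y)>2\varepsilon\}$. Say that $\mathbf x$ *captures* $\mathbf y$ if $N(\mathbf x)$ has density at most $5\theta$ and contains every entry of $\mathbf y$. A fixed $\mathbf x$ captures at most a $(5\theta)^{2a}$ fraction of all tuples.

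Let $\mathbf y$ be bad with witness $X$, and draw $\mathbf x$ uniformly from $X^a$. By Hoeffding's inequality, for each $y$ the value $w(\mathbf x,y)$ deviates from $w(X,y)$ by at least $\varepsilon$ in a given direction with probability at most $e^{-a\varepsilon^2/2}\le\theta$.

By hypothesis, the set $\{y:w(X,y)>\varepsilon\}$ is not large. So the expected density of $N(\mathbf x)$ is at most $2\theta$, and this density exceeds $5\theta$ with probability at most $2/5$. Some entry of $\mathbf y$ lies outside $N(\mathbf x)$ with probability at most $2a\theta\le1/10$. Thus at least half of $X^a$ captures $\mathbf y$, which is at least a $\theta^a/2$ fraction of $\mathcal U^a$.

By double counting, the fraction of bad tuples is at most $2\theta^{-a}(5\theta)^{2a}=2(25\theta)^a$. The probability that some $2a$ of the sampled columns form a bad tuple is therefore at most $2n^{2a}(25\theta)^a=2(25/n)^a$.

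**Sampling the rows.** Fix columns with no bad tuple. For every $s$-element set $B\subseteq[n]$ and every large $X$,

$$w(X,(y_j)_{j\in B})\le3\varepsilon+2a/s\le4\varepsilon.$$

Hence $X_B=\{x:w(x,(y_j)_{j\in B})>4\varepsilon\}$ is not large. The rows are independent of the columns, so the probability that some $X_B$ contains $s$ of them is at most $n^{2s}\theta^s=n^{-s}$. For large $n$, the two failure probabilities sum to at most $1/n$. ∎

*Proof of the lower bound in Theorem 4.2.*

**Parameters.** Put $n=\lfloor(m-1)/2\rfloor$ and $q=\lceil7\delta^{-1}\ln n\rceil$. Let $d$ be the largest even integer at most $\min\{k-1,q^2\}$, and set

$$\pi=\tfrac14e^{-2q^2/d},\qquad\varepsilon=\pi/20.$$

Since $q^2/d=O(1+(\log m)/c)$, we have $\varepsilon=\Omega(m^{-C_1/c})$ for an absolute constant $C_1$. Choose an absolute constant $c_0\ge1$ such that $c\ge c_0$ implies $d\ge4q$ and $\varepsilon\ge n^{-1/10}$ for large $m$. Put $\Gamma=\max\{7C_1,2c_0\}$. For $c<c_0$ we have $m^{2-\Gamma/c}\le1$, and the claim is trivial. Assume from now on that $c\ge c_0$.

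Let $\pi_t$ be the probability that two independent uniform $q$-subsets of $[d]$ share exactly $t$ elements. From $4q\le d\le q^2$ we obtain

$$\pi_0\ge\Big(1-\frac q{d-q}\Big)^q\ge e^{-2q^2/d},\qquad\frac{\pi_1}{\pi_0}=\frac{q^2}{d-2q+1}\ge1,\qquad\frac{\pi_2}{\pi_1}=\frac{(q-1)^2}{2(d-2q+2)}\ge\frac14.$$

Thus $\pi_0,\pi_1,\pi_2\ge\pi$.

**Weights.** Define $w:\mathcal U^2\to[-1,1]$ by

$$w(x,y)=\begin{cases}-\pi/\pi_0&\text{if }|x\cap y|=0,\\ \pi/\pi_1&\text{if }|x\cap y|=1,\\ -2\pi/(3\pi_2)&\text{if }|x\cap y|=2,\\ 0&\text{otherwise.}\end{cases}$$

If $X$ and $Y$ have density at least $n^{-3}$, Lemma 6.2 gives

$$w(X,Y)=\frac{|\mathcal U|^2}{|X||Y|}\,\pi\big(\mu_1-\mu_0-\tfrac23\mu_2\big)\le5\pi n^6e^{-\delta q}\le\frac{5\pi}n\le\varepsilon.$$

So Lemma 6.3 applies, with $s=O(\varepsilon^{-3}\log n)$.

Draw $n$ rows and $n$ columns independently and uniformly from $\mathcal U$. With $F_i$ as in (2), put

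$$M=\frac1{n^2}\sum_{i=1}^n\sum_{j\in F_i}w(x_i,y_j).$$

Then $M\le1$ and $\mathbb EM=\pi-2\pi/3=\pi/3$. It follows that $\Pr[M\ge\pi/4]\ge\pi/12>1/n$. We can therefore fix rows and columns that satisfy both $M\ge5\varepsilon$ and the conclusion of Lemma 6.3. The graph $G(x,y)$ has $2n+1\le m$ maximal cliques, each of size at most $d+1\le k$.

**Counting blocks.** Restrict a merging program of length $L$ for $G(x,y)$ to a program for the sets $F_i$. Decompose each $F_i$ by Lemma 6.1. The sum $n^2M$ splits into three parts.

1. Loose elements contribute at most $ns$.
2. Pairs of a row and one of its blocks with average weight at most $4\varepsilon$ contribute at most $4\varepsilon n^2$ in total. This is because the blocks of each row are disjoint.
3. Each of the at most $L$ blocks has average weight above $4\varepsilon$ for fewer than $s$ rows. These pairs contribute at most $Ls^2$.

Hence $5\varepsilon n^2\le ns+4\varepsilon n^2+Ls^2$. Since $\varepsilon\ge n^{-1/10}$, we have $s\le\varepsilon n/2$ for large $n$. Therefore

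$$L\ge\frac{\varepsilon n^2}{2s^2}=\Omega\!\left(\frac{\varepsilon^7n^2}{\log^2n}\right)=\Omega\!\left(\frac{m^{2-\Gamma/c}}{\log^2m}\right).\qquad∎$$

### B.4. The Clique-Picking Recurrence

*Proof of Corollary 4.3.* Suppose a circuit with $L$ gates computes $P_G$. The construction of Baur & Strassen (1983) computes all first partial derivatives with $O(L)$ gates. It applies the sum and product rules backwards through the circuit, so it uses only additions, multiplications and nonnegative constants here. Among its outputs are the monomials

$$\frac{\partial P_G}{\partial\phi_p}=\prod_{J\in\mathcal C_G(K_p)}z_J.$$

Eliminate the gates that compute zero, and then those that feed none of these outputs. No cancellation is possible, so every remaining gate computes a positive multiple of a monomial dividing one of the outputs. Each such monomial is squarefree.

Replace every gate by the set of components in its monomial. Constants become $\emptyset$, variables become single insertions, additions become copies, and multiplications become merges of disjoint families. Thus $\mathrm{Mg}(G)=O(L)$, and Theorem 4.2 gives the result. ∎
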